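# Fresh Samples from Used Data: Contraction Coefficients under Full Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ parties hold independent samples from an unknown distribution $P$ and take part in a public protocol with any number of rounds. We prove that if the messages of each party have contraction coefficient at most $\eta$, then one can afterwards select $(1-\eta)n$ samples that are distributed as new draws from $P$, independent of everything released. The selection rule does not know $P$. It needs a reserve of $o(n)$ unused samples, and its total variation error is polynomially small in $n$, uniformly over distributions, alphabets and protocols. The fraction $1-\eta$ is optimal. Under $(\varepsilon,\delta)$-local differential privacy it equals $(1-\delta)\operatorname{sech}^2(\varepsilon/2)$. We also prove a complementary statement for $\delta=0$: the transcript of any fully interactive $\varepsilon$-private protocol can be generated from $(1+o(1))\,n\tanh^2(\varepsilon/2)$ raw samples, and this constant is optimal. Every non-private lower bound for a bounded loss thus becomes a lower bound under full interaction.

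## I. Introduction

Let $X_1,\dots,X_n$ be independent samples from an unknown distribution $P$ on a measurable space $\mathcal X$, where party $j$ holds $X_j$. A *protocol* is a finite rooted tree in which each internal node belongs to a party or to a public coin. The owner of the current node announces a child at random, with probabilities that depend on the node and on its own input. The leaf reached is the *transcript* $\tau$. A party may speak any number of times, so the model is *fully interactive*.

Write $L_j^v(x)$ for the product of the probabilities of party $j$'s messages on the path to node $v$, when its input is $x$. The probability of reaching $v$ is
$$p_P(v)=c(v)\prod_{j=1}^n PL_j^v, \tag{1}$$
where $Pf=\int f\,\mathrm dP$ and $c(v)$ accounts for the public coins. Given $\tau$, the inputs are independent, and $X_j$ has density $L_j^\tau/PL_j^\tau$ with respect to $P$. Thus the protocol may have biased every sample. We ask how much of the data it has actually used up.

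The answer involves the contraction coefficient of Ahlswede and Gács [2]. For a kernel $\mathsf K$ with finitely many outputs, let
$$\eta(\mathsf K):=1-\inf_{x,x'\in\mathcal X,\ 0<s<1}\ \sum_z H_s\big(\mathsf K(z|x),\mathsf K(z|x')\big),\qquad H_s(a,b):=\frac{ab}{sa+(1-s)b}, \tag{2}$$
with $H_s(0,0)=0$. This is the contraction coefficient for KL divergence of the best binary-input subchannel [4]. It is therefore at most $\eta_{\mathsf{KL}}(\mathsf K)$, and Ordentlich and Polyanskiy [3] proved equality for countable $\mathcal X$.

A *strategy against party $j$* fixes a child at every node that $j$ does not own. It defines a kernel $\mathsf K(\tau|x)=L_j^\tau(x)$ on the compatible leaves. Let $\eta_j\in[0,1]$ be an upper bound for $\eta(\mathsf K)$ over all such strategies. Our main result says that party $j$ uses up only an $\eta_j$ fraction of a sample.

**Theorem 1.** *There are absolute constants $c,C>0$ such that every protocol admits a randomized selection rule, not depending on $P$, with the following property. The rule receives $\tau$, the inputs $X^n$, and a reserve of $\lceil Cn^{1-c}\rceil$ further independent samples from $P$. It returns a list $Y^k$ of*
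$$k=\Big\lceil\sum_{j=1}^n(1-\eta_j)\Big\rceil$$
*of the samples it received. For every $P$,*
$$\mathsf{TV}\big(\operatorname{Law}(\tau,Y^k),\ p_P\otimes P^{\otimes k}\big)\le Cn^{-c}.$$

The rule is run by whoever holds the raw data, and it returns the selected values without their indices. No bound on likelihood ratios is assumed. In particular, a party may occasionally disclose its input completely.

### A. Main Contributions

**Optimal recycling.** Theorem 1 turns a holdout set of size $o(n)$ into one of linear size after the analysis has taken place. Any test or confidence procedure, even one chosen after reading $\tau$, keeps its usual guarantee on $Y^k$ up to $Cn^{-c}$. Proposition 2 shows that the rate cannot be improved for any fixed kernel.

**Privacy mechanisms.** Under $(\varepsilon,\delta)$-local differential privacy (LDP), the fraction of the data used up is
$$\rho(\varepsilon,\delta):=\delta+(1-\delta)\tanh^2(\varepsilon/2).$$
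We also obtain a fresh validation set from the training data of multi-pass noisy stochastic gradient descent.

**Effective sample size under full interaction.** Theorem 2 generates the transcript of any $\varepsilon$-LDP protocol from about $\rho(\varepsilon,0)n$ raw samples, although all $n$ parties may be active throughout. For bounded $\varepsilon$, the error bound depends only on $\rho(\varepsilon,0)n$, so the result covers arbitrarily small $\varepsilon$.

### B. Additional Related Work

Our starting point is the work of Asoodeh, Diaz and Calmon [1]. They identified LDP with contraction of the $\mathsf E_\gamma$-divergence. They then showed that several lower-bound methods hold with $n$ replaced by the effective sample size $(1-(1-\delta)e^{-\varepsilon})n$, a viewpoint that goes back to Duchi, Jordan and Wainwright [5]. Asoodeh and Zhang [6] obtained the sharp KL coefficient $\tanh^2(\varepsilon/2)$ for $\delta=0$; see [7] for recent bounds when $\delta>0$. Comparisons with erasure channels appear in [4], [22]. These results bound divergences. They do not extract samples or simulate transcripts at the rate given by the KL coefficient.

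In a sequentially interactive protocol each party speaks once. Full interaction can be exponentially more powerful [9]. Lower bounds under full interaction are known for simple hypothesis testing [8] and for several estimation problems [10]. Theorem 2 applies to all bounded-loss problems at once.

Fithian, Sun and Taylor [11] introduced the Fisher information left over after selection. Data fission and data thinning [12], [13] split observations from specified parametric families, using randomization designed for the family. Work on adaptive data analysis [14], [15] controls the error of answers computed from reused data. In Theorem 1 the distribution is unrestricted, the randomization is given to us, and the output is an i.i.d. sample.

The proofs borrow several ideas.

- The posterior model is Vardi's biased sampling model [16]. Han and Niles-Weed [18] compare randomly permuted independent samples with i.i.d. samples.
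- Lemma 2 is a form of the soft local time construction of Popov and Teixeira [17].
- The reduction to two-point distributions follows [3], and the product supermartingales are in the spirit of direct product theorems [23].
- Adding imaginary noise to cancel sampling error is due to Stefanski [19].

### C. Paper Organization

Section II constructs the selection rule and shows that its rate is optimal. Section III applies it to private mechanisms. Section IV treats simulation and its consequences for statistical risk. The longer proofs are in the Appendix.

### D. Notation

$\operatorname{Poi}(\Lambda)$ is the law of a Poisson process with finite intensity measure $\Lambda$. If $\Lambda$ is random, it denotes the corresponding mixture. For a symmetric matrix, $\|A\|$, $\|A\|_F$ and $A_+$ are the operator norm, Frobenius norm and positive part. The all-ones vector is $\mathbf 1$.

The proof of Theorem 1 uses the parameters
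$$r=\lceil n^{c_0}\rceil,\qquad \xi=1/r,\qquad B=\lceil n^{2/3}\rceil,\qquad m=\xi n,\qquad q=\xi^8,$$
where $c_0>0$ is a small absolute constant. We write $a\prec b$ if $|a|\le \xi^{-C}b$ for a constant $C$ independent of $c_0$, and we choose $c_0$ last. Thus, for example, $a\prec\sqrt B$ implies $|a|\le\xi^3B$. A quantity is *negligible* if it is $O(\exp(-n^{c}))$ for some absolute $c>0$. An event has *overwhelming probability* if its complement has negligible probability. We assume that $n$ is large, since otherwise the theorem holds by increasing $C$. We do not optimize the exponents.

## II. Recycling the Inputs of a Protocol

We process the parties in blocks, after the protocol has ended. Fix $J\subset[n]$ with $|J|\le B$, write $L_j=L_j^\tau$, and set
$$\beta_0=\sum_{j\in J}(1-\eta_j),\qquad \beta_1=\beta_0-10\xi B,\qquad \beta=\beta_0-13\xi B.$$
Let $Q_1,Q_2,Q_3$ be the empirical laws of three independent pilot samples of size $\lceil\xi B\rceil$, taken from the reserve.

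### A. The Information Left in a Block

A posterior may have a peak on a set too small for any pilot to see. We remove such peaks by rejection. Let $T_j$ be the largest number with $Q_1(L_j\ge T_j)\ge q$, and put
$$f_j=\min\{L_j,T_j/q\}.$$
Keep $X_j$ with probability $f_j(X_j)/L_j(X_j)$, and let $I\subset J$ be the set of kept indices. Given $(\tau,Q_1,I)$, the kept inputs are independent with densities $p_j=f_j/Pf_j$. The next lemma says that they still carry the Fisher information of $\beta_1$ fresh samples, in all directions simultaneously.

**Lemma 1.** *With overwhelming probability, $p_j\le2/q^2$ for all $j\in I$, and there is a set $\mathcal B$ of negligible $P$-measure such that $\sum_{j\in I}p_j\ge\beta_1$ outside $\mathcal B$ and*
$$\sum_{j\in I}\operatorname{Var}_{p_jP}(\phi)\ \ge\ \beta_1P\phi^2-rB\,P[\phi^21_{\mathcal B}] \tag{3}$$
*for every bounded $\phi$ with $P\phi=0$.*

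Uniformity in $\phi$ matters, because the protocol can choose the direction that it probes after seeing earlier messages from the same parties. The proof, in Appendix A, first establishes concentration for pairs of inputs and then averages over pairs.

### B. Completing Biased Samples to a Poisson Process

If the densities $p_j$ were known, we could hide the bias by adding points with a suitable random intensity.

**Lemma 2.** *Let $X_j\sim p_jP$, $j\in I$, be independent, where $|I|\le B$ and $p_j\le m/(2B)$. Let $E_j$ be independent standard exponential variables, and set*
$$V'=1\Big\{\sum_{j\in I}E_j\le2B\Big\}\sum_{j\in I}(1-E_j)p_j.$$
*The union of $\{X_j\}_{j\in I}$ with an independent process of law $\operatorname{Poi}((m-\sum_jp_j+V')P)$ is within $e^{-B/4}$ of $\operatorname{Poi}(mP)$ in total variation.*

The normalizers $Pf_j$ are unknown, so we cannot generate $V'$. However, it is enough to imitate its first two moments.

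**Lemma 3.** *Let $g,g'\ge-1$ be bounded random functions, and let $\Lambda$ be a finite measure. With norms in $L^2(\Lambda)$ and $L^2(\Lambda\otimes\Lambda)$,*
$$\mathsf{TV}\big(\operatorname{Poi}((1+g)\Lambda),\operatorname{Poi}((1+g')\Lambda)\big)\le\|\mathbb Eg-\mathbb Eg'\|+\|\mathbb E\,g\otimes g-\mathbb E\,g'\otimes g'\|+C\,\mathbb E\big[\|g\|^3+\|g'\|^3\big].$$

Both lemmas are proved in Appendix B. The algorithm below spends some fresh samples on unbiased estimates of the normalizers. Inequality (3) guarantees that these estimates fluctuate essentially no more than the exponential variables of Lemma 2. Gaussian noise supplies the missing covariance.

**Algorithm 1** (recycling one block).

1. Form $f_j$ and $I$ as above. For $j\in I$, set $\hat p_j=f_j/Q_2f_j$. Let
$$\lambda=\max\Big\{\xi B,\ \sum_{j\in I}\hat p_j-\beta-\xi B\Big\}.$$
2. Compute
$$\hat c_j=\frac{Q_3[\hat p_j/\lambda]}{Q_3[1/\lambda]},\qquad \hat\Gamma_{jl}=Q_3\Big[\frac{(\hat p_j-\hat c_j)(\hat p_l-\hat c_l)}{\lambda}\Big].$$
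3. Using the reserve, generate a Poisson process on $\mathcal X\times[0,m-\beta]$ with intensity $P(\mathrm dx)\,\mathrm dy$. Call $\{y>m-\beta-\lambda(x)\}$ the *strip*.
4. Draw $Z\sim\mathcal N(0,(\mathbf I-\hat\Gamma)_+)$ and set
$$D_j=\hat c_j-1+Z_j+\sum_{(x,y)\text{ in the strip}}\frac{\hat p_j(x)-\hat c_j}{\lambda(x)}.$$
Let $U$ be the function $U_0=\sum_{j\in I}D_j\hat p_j$, clipped to $[-\xi B,\xi B]$.
5. Return the unordered collection $\Pi$ consisting of the kept inputs and the $x$-coordinates of the Poisson points with
$$y\le m-\beta-\lambda(x)-\xi B+U(x).$$

If a step is undefined, the algorithm returns an arbitrary selection.

**Proposition 1.** *For every $P$, we have $\mathsf{TV}(\operatorname{Law}(\tau,\Pi),\ p_P\otimes\operatorname{Poi}(mP))\prec n^{-1/2}$.*

The proof is in Appendix C.

*Proof of Theorem 1.* Partition $[n]$ into $\lceil n/B\rceil$ blocks. For each block in turn, withdraw $3\lceil\xi B\rceil+\lceil m-\beta+\xi B\rceil\le2m$ samples from the reserve and run Algorithm 1. Order $\Pi$ at random and put its first $\lfloor m-\xi B\rfloor$ points in the reserve. Since $\xi B$ exceeds $\sqrt m$ by a power of $n$, the probability that the withdrawn samples do not suffice, or that $\operatorname{Poi}(mP)$ has too few points, is negligible.

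Suppose that, before a block, the reserve is i.i.d. and independent of $\tau$ and of the unprocessed inputs. The inputs of different blocks are independent given $\tau$. Proposition 1 therefore gives the same property after the block, up to an error $\prec n^{-1/2}$. By the triangle and data processing inequalities, the total error is $\prec n^{-1/6}$.

Each block changes the size of the reserve by at least $\beta_0-C\xi B$. An initial reserve of size $C'\xi n$ thus never falls below $2m$ and ends with at least $k$ samples. Taking $c_0$ small completes the proof. ∎

### C. Optimality

**Proposition 2.** *Fix a kernel $\mathsf K$, and let each party send one output of $\mathsf K$.*

1. *If a rule with a reserve of size $o(n)$ returns $k_n$ samples as in Theorem 1, with error tending to zero uniformly in $P$, then $\limsup k_n/n\le1-\eta(\mathsf K)$.*
2. *If the transcript can be generated from $N_n$ samples of $P$, with total variation error tending to zero uniformly in $P$, then $\liminf N_n/n\ge\eta(\mathsf K)$.*

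See Appendix D. Thus full interaction uses up no more data than the worst one-round protocol with the same contraction coefficient.

## III. Recycling under Privacy Constraints

We call a protocol $(\varepsilon,\delta)$-LDP if, for every party and every strategy against it, the resulting kernel satisfies
$$\mathsf K(A|x)\le e^\varepsilon\mathsf K(A|x')+\delta\qquad\text{for all }A,x,x'.$$

**Corollary 1.** *For every $(\varepsilon,\delta)$-LDP protocol, Theorem 1 holds with $k=\lceil(1-\rho(\varepsilon,\delta))n\rceil$. The fraction $1-\rho(\varepsilon,\delta)$ is optimal.*

*Proof.* Let $a=e^\varepsilon/(1+e^\varepsilon)$. By [20], any two rows of an $(\varepsilon,\delta)$-LDP kernel are obtained by a common post-processing from
$$\big(\delta,\ (1-\delta)a,\ (1-\delta)(1-a),\ 0\big)$$
and its reversal. Since $H_s$ is concave and homogeneous, post-processing can only increase the sum in (2). For the displayed pair, that sum is convex in $s$ and symmetric about $1/2$. Its minimum is $4(1-\delta)a(1-a)=1-\rho(\varepsilon,\delta)$. This pair is itself $(\varepsilon,\delta)$-LDP, so Proposition 2 gives optimality. ∎

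*Example 1.* For $\delta=0$, one can undo the bias by ordinary rejection sampling, keeping $X_j$ with probability $\inf L_j/L_j(X_j)$. For binary randomized response this loses a fraction $\tanh(\varepsilon/2)$ of the data. Corollary 1 loses the square of that fraction. At $\varepsilon=0.2$, the limiting loss falls from about $10\%$ to about $1\%$.

*Example 2.* Run $K$ passes of projected noisy stochastic gradient descent with one record per update. Suppose that gradients have norm at most $G$, that $\mathcal N(0,\sigma^2\mathbf I)$ is added to each gradient, and that the noisy gradients are rounded to a finite set and published. This is a fully interactive protocol.

By Gaussian composition and Blackwell's theorem [21], any two rows of a party's kernel are a post-processing of $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$, where $\mu=2G\sqrt K/\sigma$. The argument of Corollary 1 allows us to take
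$$1-\eta_j=e^{-\mu^2/8}\,\mathbb E\operatorname{sech}(\mu Z/2),\qquad Z\sim\mathcal N(0,1).$$
For $\mu=1$ this is about $0.8$. Asymptotically, that fraction of the training set can be recovered as a validation set independent of the whole trajectory. This holds in any dimension and without convexity.

**Remark 1.** The bound over all strategies cannot be replaced by an average over public coins. Let a public coin choose $a$ uniformly from a finite set $\mathcal X$, and let each party announce $1\{X_j=a\}$. Averaged over the coin, the transcript is $(0,2/|\mathcal X|)$-private in each input. Given $a$, the kernel has coefficient $1$, so Proposition 2 allows only $o(n)$ samples to be recycled.

## IV. Effective Sample Size under Full Interaction

Theorem 1 recovers the unused data once the protocol has ended, so all $n$ samples are needed at the start. For pure LDP, the part that is used up suffices on its own.

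**Theorem 2.** *For every $\varepsilon_0>0$ there are $c,C>0$ such that the following holds. Let $0<\varepsilon\le\varepsilon_0$ and suppose that $\nu:=n\tanh^2(\varepsilon/2)\ge1$. For every fully interactive $\varepsilon$-LDP protocol, there are an integer $N\le\nu+C\nu^{1-c}$ and a kernel $\mathsf R$ from $\mathcal X^N$ to transcripts such that*
$$\sup_P\mathsf{TV}\big(P^{\otimes N}\mathsf R,\ p_P\big)\le C\nu^{-c}.$$

Proposition 2, applied to randomized response, shows that $\tanh^2(\varepsilon/2)$ is the best possible constant.

The simulator is a reweighted bootstrap. Let $Q$ be the empirical law of the $N$ samples. Drawing the parties' inputs from $Q$ gives the transcript law $p_Q$, which fluctuates too much because $Q$ is random. To correct this, define at each node $v$
$$h_j^Q=\frac{L_j^v}{QL_j^v}-1,\qquad \Gamma^Q_{jl}=\frac{Q[h_j^Qh_l^Q]}N,$$
and, when $\|\Gamma^Q\|<1$,
$$w_Q(v)=\det(\mathbf I-\Gamma^Q)^{-1/2}\exp\Big(-\tfrac12\mathbf 1^{\top}\Gamma^Q(\mathbf I-\Gamma^Q)^{-1}\mathbf 1\Big). \tag{4}$$

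**Algorithm 2** (simulation). Set $\xi=\nu^{-c_0}$ for a small $c_0=c_0(\varepsilon_0)>0$, and let $N=\lceil(1+4\xi)\nu\rceil$. Call a leaf *admissible* if $\|\Gamma^Q\|\le1-\xi$ at every node on its path. Output an admissible leaf with probability proportional to $p_Q(\tau)w_Q(\tau)$. If the total weight is zero, output any leaf.

The analysis is in Appendix E. Composing a decision rule with $\mathsf R$ gives the following consequence.

**Corollary 2.** *In the setting of Theorem 2, consider any decision problem about $P$ with loss in $[0,1]$. For every rule based on the transcript, there is a rule based on $N$ raw samples whose risk is at most $C\nu^{-c}$ larger at every $P$. Hence, both for minimax risk over any family and for Bayes risk under any prior,*
$$\mathcal R_n^{\varepsilon\text{-LDP}}\ \ge\ \mathcal R_N^{\mathrm{raw}}-C\nu^{-c}.$$

This includes composite testing problems, and it does not depend on how the non-private lower bound was proved. Particular high-dimensional problems can have a larger privacy cost [5], [10].

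**Remark 2.** Theorem 2 is proved only for $\delta=0$. We leave open whether $(\rho(\varepsilon,\delta)+o(1))n$ samples suffice to generate the transcript of a fully interactive protocol when $\delta>0$. Theorem 1 has no such restriction.

## Appendix

### A. Proof of Lemma 1

Delete the $P$-null set on which some $L_j^v$ with $PL_j^v=0$ is positive. Let $v_t$ be the node reached after $t$ rounds, and put $\ell_j^t=L_j^{v_t}/PL_j^{v_t}$. By (1), for every $x$ the process $\ell_j^t(x)$ is a martingale that changes only when $j$ speaks. Write $\ell_j$ for its final value.

The function $H_s$ is homogeneous and superadditive, and
$$H_s(a,b)\le\min\{a/(1-s),\ b/s\}. \tag{5}$$
Let $\mathcal S=\{\xi,2\xi,\dots,1-\xi\}$ and $M=\xi^{-4}$.

*Step 1: a fixed pair of inputs.* Fix $x,x'$ and $s\in\mathcal S$. For $j\in J$, let $\sigma_j$ be the first time that $\ell_j^t(x)>M$. If $v_t$ is owned by $j\in J$, define
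$$\Delta_t(x')=\mathbb E\big[\ell_j^{t+1}(x')1\{\sigma_j=t+1\}\mid v_t\big].$$
Otherwise set $\Delta_t=0$. In the first case $P\Delta_t=\Pr(\sigma_j=t+1\mid v_t)$. Let $\Delta=\sum_t\Delta_t$.

The process $A_j^t=\ell_j^t(x)1\{t<\sigma_j\}/M$ lies in $[0,1]$. When $j$ speaks, it decreases in conditional expectation by at least $P\Delta_t$. Hence
$$\exp\Big(\tfrac12\sum_{t'<t}P\Delta_{t'}\Big)\prod_{j\in J}(1+A_j^t)$$
is a supermartingale with initial value at most $e^{B/M}$. By Markov's inequality, with overwhelming probability,
$$P\Delta\le3B/M. \tag{6}$$

Next define $u_j$ on the tree by backward recursion. At a leaf, let $u_j(\tau)=H_s(L_j^\tau(x),L_j^\tau(x'))$. At a node owned by $j$, take the sum over its children. At any other node, take the minimum over its children. The root value is the minimum over strategies of the sum in (2), so it is at least $1-\eta_j$. Superadditivity gives $u_j(v)\le H_s(L_j^v(x),L_j^v(x'))$ at every node.

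The process $u_j(v_t)/PL_j^{v_t}$ makes a martingale step when $j$ speaks and cannot decrease otherwise. Set
$$W_j^t=1\{t<\sigma_j\}\,u_j(v_t)/PL_j^{v_t}.$$
By (5), $0\le W_j^t\le M/\xi$, and the speaker's $W_j^t$ decreases in conditional expectation by at most $\Delta_t(x')/\xi$. With $\theta=B^{-1/2}$ we have $\theta W_j^t\le1/2$, so
$$\exp\Big(-\frac{2\theta}\xi\sum_{t'<t}\Delta_{t'}(x')\Big)\prod_{j\in J}(1-\theta W_j^t)$$
is a supermartingale with initial value at most $e^{-\theta\beta_0}$. Except with probability $e^{-1/\xi}$, its final value is at most $e^{-\theta\beta_0+1/\xi}$. Using $1-y\ge e^{-y-y^2}$ on $[0,1/2]$, we obtain
$$\sum_{j\in J}1\{\ell_j(x)\le M\}\,H_s(\ell_j(x),\ell_j(x'))\ \ge\ \beta_0-\frac{2\Delta(x')}\xi-\xi^3B. \tag{7}$$
Here we used $\theta BM^2/\xi^2+1/(\theta\xi)\prec\sqrt B$.

*Step 2: truncation.* The pilot $Q_1$ is independent of $\tau$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with overwhelming probability,
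$$P(L_j>T_j)\le2q,\qquad P(L_j\ge T_j)\ge q/2\qquad\text{for all }j\in J.$$
A kept index has $T_j>0$, and then $p_j\le2/q^2$.

Put $\tilde\ell_j=f_j/PL_j$. We claim that
$$1\{\ell_j(x)\le M\}H_s(\ell_j(x),\ell_j(x'))\le H_s(\tilde\ell_j(x),\tilde\ell_j(x'))+\frac M\xi\big(q+1\{L_j(x')>T_j\}\big). \tag{8}$$
If $L_j(x')>T_j$, the left side is at most $M/\xi$ by (5). If $L_j(x')\le T_j$ and $L_j(x)>T_j/q$, then $\ell_j(x')\le q\ell_j(x)$, so the left side is at most $qM/\xi$. In the remaining case neither value is truncated. This proves (8).

Given $(\tau,Q_1)$, the indices are kept independently, with probabilities $P\tilde\ell_j$. By homogeneity, $1\{j\in I\}H_s(p_j(x),p_j(x'))$ has conditional mean $H_s(\tilde\ell_j(x),\tilde\ell_j(x'))$, and it is $\prec1$. Define the symmetric function
$$d(x,x')=\max_{s\in\mathcal S}\Big[\beta_0-\sum_{j\in I}H_s(p_j(x),p_j(x'))\Big]_+\in[0,B].$$
For each fixed pair, (7), (8) and Hoeffding's inequality give, with overwhelming probability,
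$$d(x,x')\le\frac{2\Delta(x')}\xi+\frac M\xi\sum_{j\in J}\big(q+1\{L_j(x')>T_j\}\big)+2\xi^3B.$$
By (6), the integral of the right side over $x'\sim P$ is at most $11\xi^3B$. Let
$$\bar d(x)=\int d(x,x')\,P(\mathrm dx'),\qquad \mathcal B=\{x:\bar d(x)>12\xi^3B\}.$$
Fubini's theorem and Markov's inequality show that $\Pr(x\in\mathcal B)$ is negligible, uniformly in $x$. A second application shows that $P(\mathcal B)$ is negligible with overwhelming probability.

*Step 3: from pairs to $P$.* Taking $s=\xi$ in (5) and averaging over $x'$ gives
$$\sum_{j\in I}p_j(x)\ge(1-\xi)(\beta_0-\bar d(x)),$$
which is at least $\beta_1$ outside $\mathcal B$.

For any $s\in(0,1)$, the grid point $s'=\lceil s(r-1)\rceil/r$ satisfies $s'\ge(1-\xi)s$ and $1-s'\ge(1-\xi)(1-s)$. Thus $H_s\ge(1-\xi)H_{s'}$.

Fix a bounded $\phi$ with $P\phi=0$, and consider the concave functional
$$F(\mu)=\sum_{j\in I}\min_{a\in\mathbb R}\mu[p_j(\phi-a)^2].$$
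The left side of (3) is $F(P)$. For $\mu=s\delta_x+(1-s)\delta_{x'}$, direct minimization gives
$$F(\mu)=\operatorname{Var}_\mu(\phi)\sum_{j\in I}H_s(p_j(x),p_j(x'))\ge(1-\xi)(\beta_0-d(x,x'))\operatorname{Var}_\mu(\phi).$$

Now let $\mu$ be the empirical law of $r$ independent points $x_1,\dots,x_r\sim P$, and put $d_*=\sum_{a<b}d(x_a,x_b)$. The extreme points of a simplex cut by a hyperplane have at most two nonzero coordinates. Hence $\mu$ is a mixture of laws on at most two of these points, all with the same mean of $\phi$. By concavity,
$$F(\mu)\ge(1-\xi)\beta_0\operatorname{Var}_\mu(\phi)-d_*\,\mu\phi^2.$$
We have $\mathbb E\mu=P$ and $\mathbb E\operatorname{Var}_\mu(\phi)=(1-\xi)P\phi^2$. Also,
$$\mathbb E[d_*\mid x_1=x]\le r\bar d(x)+\tfrac12r^2P\bar d\le8\xi B+rB\,1_{\mathcal B}(x).$$
Taking expectations and using $F(P)\ge\mathbb EF(\mu)$ proves (3). ∎

### B. Proofs of Lemmas 2 and 3

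*Proof of Lemma 2.* Enumerate $I$ as $1,2,\dots$, and let $X_j$ arrive at time $E_1+\dots+E_j$. Stop at the last arrival or at time $2B$, whichever comes first. While we wait for $X_j$, points arrive with intensity $p_jP$. Let $e_t(x)$ be the integral of the current density $p_j(x)$ up to time $t$, and let $e\le m$ be its final value.

For measurable $g:\mathcal X\to[-1,0]$, the process
$$\exp(-P[ge_t])\prod_{j\text{ arrived by time }t}(1+g(X_j))$$
is a bounded martingale with mean one. Add a conditionally independent Poisson process with intensity $(m-e)P$ to the arrived points. The union has probability generating functional $\exp(mPg)$, so its law is exactly $\operatorname{Poi}(mP)$.

On $\{\sum E_j\le2B\}$ we have $e=\sum E_jp_j$, and this construction agrees with the one in the lemma. The complementary event has probability at most $2^B\exp(-B)\le\exp(-B/4)$. ∎

*Proof of Lemma 3.* Replace $g$ by $g1\{\|g\|\le1\}$, and do the same for $g'$. This changes the law of each process and each of its two moments by at most the corresponding third moment. We may therefore assume that both norms are at most one.

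For deterministic $g$, the density of $\operatorname{Poi}((1+g)\Lambda)$ with respect to $\operatorname{Poi}(\Lambda)$ is
$$\mathcal E_g(\Pi)=e^{-\Lambda g}\prod_{x\in\Pi}(1+g(x)).$$
These densities satisfy $\langle\mathcal E_g,\mathcal E_{g'}\rangle=\exp\langle g,g'\rangle$. Expanding the exponential gives
$$\|\mathbb E\mathcal E_g-\mathbb E\mathcal E_{g'}\|_2^2=\sum_{i\ge1}\frac{\|\mathbb Eg^{\otimes i}-\mathbb Eg'^{\otimes i}\|^2}{i!}.$$
For $i\ge3$, the numerator is at most $(\mathbb E\|g\|^3+\mathbb E\|g'\|^3)^2$. Total variation is bounded by the $L^2$ distance between the densities, and the lemma follows. ∎

### C. Proof of Proposition 1

All sums are over $I$. Condition on $(\tau,Q_1,I)$ satisfying Lemma 1, and write $\hat p_j=\alpha_jp_j$. By Hoeffding's inequality for $Q_2$, with overwhelming probability,
$$\max_j|\alpha_j-1|\prec B^{-1/2},\qquad \sup_x\Big|\sum\hat p_j-\sum p_j\Big|\prec\sqrt B.$$
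Condition on such a $Q_2$. Then $\xi B\le\lambda\prec B$ and $\lambda\ge\sum p_j-\beta_1$ everywhere. Moreover,
$$\lambda=\sum\hat p_j-\beta-\xi B\qquad\text{outside }\mathcal B. \tag{9}$$

*Step 1: the covariance bound.* Define
$$c_j=\frac{P[\hat p_j/\lambda]}{P[1/\lambda]},\qquad \Gamma^*_{jl}=P\Big[\frac{(\hat p_j-c_j)(\hat p_l-c_l)}\lambda\Big].$$
For a unit vector $a$, let $\phi=\sum a_j(\hat p_j-c_j)/\lambda$. Then $P\phi=0$ and $|\phi|\le1$. Put $W=a^\top\Gamma^*a=P[\lambda\phi^2]$. Inequality (3) gives
$$\sum(P[p_j\phi])^2\le W+rB\,P(\mathcal B).$$
Since also $W=\sum a_j\alpha_jP[p_j\phi]$, the Cauchy–Schwarz inequality yields
$$W^2\le\max_j\alpha_j^2\,\big(W+rB\,P(\mathcal B)\big).$$
Hence $(\|\Gamma^*\|-1)_+\prec B^{-1/2}$.

Let $\Gamma$ be defined like $\Gamma^*$, with $\hat c$ in place of $c$. Apply Hoeffding's inequality for $Q_3$ to the $O(B^2)$ functions $1/\lambda$, $\hat p_j/\lambda$ and $\hat p_j\hat p_l/\lambda$, each of which is $\prec1/B$. With overwhelming probability, $\hat c_j-c_j\prec B^{-1/2}$, and the entries of $\Gamma-\Gamma^*$ and $\hat\Gamma-\Gamma^*$ are $\prec B^{-3/2}$. The operator norms of these differences are then $\prec B^{-1/2}$. Condition on such a $Q_3$.

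The $x$-coordinates of the strip have intensity $\lambda P$. Therefore
$$\mathbb ED_j=\alpha_j-1,\qquad \operatorname{Cov}(D)=\Gamma+(\mathbf I-\hat\Gamma)_+=\mathbf I+(\Gamma-\hat\Gamma)+(\hat\Gamma-\mathbf I)_+.$$
In particular, $\|\operatorname{Cov}(D)-\mathbf I\|\prec B^{-1/2}$.

*Step 2: moments of the intensity.* Set
$$V_0=\sum(p_j-\hat p_j)+U_0,\qquad V=\sum(p_j-\hat p_j)+U.$$
The first-order errors in the normalizers cancel:
$$\mathbb EV_0=\sum(1-\alpha_j)^2p_j\prec1.$$
With norms in $L^2(P)$ and $L^2(P\otimes P)$, Step 1 also gives
$$\Big\|\operatorname{Cov}(V_0)-\sum p_j\otimes p_j\Big\|\prec B^{-1/2}\sum\|p_j\|^2\prec\sqrt B.$$

For fixed $x$, the variable $U_0(x)$ is the sum of a mean $\prec\sqrt B$, a centered Gaussian of variance $\prec B$, and a compensated Poisson integral. That integral has integrand $\prec1$ and total intensity $\prec B$. Thus $\mathbb EU_0(x)^4\prec B^2$, uniformly in $x$. Since $|U-U_0|\le U_0^2/(\xi B)$, it follows that $\mathbb E\|V-V_0\|^2\prec1$. Consequently,
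$$\|\mathbb EV\|\prec1,\qquad \Big\|\mathbb E\,V\otimes V-\sum p_j\otimes p_j\Big\|\prec\sqrt B,\qquad \mathbb E\|V\|^3\prec B^{3/2}. \tag{10}$$
The function $V'$ of Lemma 2 also satisfies (10), because the $E_j$ are independent with mean and variance one, and its indicator vanishes with exponentially small probability.

*Step 3: comparison.* The function $U$ depends only on the strip and on $Z$. The region returned by the algorithm lies below the strip, since $U\le\xi B$. Given $U$, its points therefore form a Poisson process independent of the kept inputs. By (9), their intensity equals $(m-\sum p_j+V)P$ outside $\mathcal B$. Changing the intensity on $\mathcal B$ to this expression costs $O(mP(\mathcal B))$ in total variation, which is negligible.

Apply Lemma 3 with
$$\Lambda=\Big(m-\sum p_j\Big)P,\qquad g=\frac V{m-\sum p_j},\qquad g'=\frac{V'}{m-\sum p_j}.$$
Since $m-\sum p_j\ge m/2$, the bounds (10) show that replacing $V$ by $V'$ costs
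$$\prec\ m^{-1/2}+\frac{\sqrt B}m+\Big(\frac Bm\Big)^{3/2}\ \prec\ n^{-1/2}.$$
By Lemma 2, the conditional law of $\Pi$ is within $\prec n^{-1/2}$ of $\operatorname{Poi}(mP)$. The excluded values of the conditioning variables have negligible probability, and those variables include $\tau$. This proves the proposition. ∎

### D. Proof of Proposition 2

Fix $x\ne x'$ and $s\in(0,1)$. Let $P=s\delta_x+(1-s)\delta_{x'}$, choose $\phi$ with $P\phi=0$ and $P\phi^2=1$, and set $P_n=(1+\phi/\sqrt n)P$. Then
$$P_n\mathsf K=(1+\psi/\sqrt n)P\mathsf K,\qquad \psi(Z)=\mathbb E[\phi(X)\mid Z].$$
The law of total variance gives
$$\kappa:=\mathbb E\psi^2=1-\sum_zH_s(\mathsf K(z|x),\mathsf K(z|x')).$$

Consider an experiment consisting of $(a+o(1))n$ outputs and $(b+o(1))n$ independent raw samples. By the central limit theorem, its log-likelihood ratio between $P_n$ and $P$ converges under $P$ to $\mathcal N(-i/2,i)$, where $i=a\kappa+b$. The total variation distance between the two hypotheses therefore converges to $2\Phi(\sqrt i/2)-1$, where $\Phi$ is the standard normal distribution function. This limit is strictly increasing in $i$.

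Data processing now gives $\kappa+\limsup k_n/n\le1$ in the first case and $\kappa\le\liminf N_n/n$ in the second. Take the supremum over $x,x',s$. ∎

### E. Proof of Theorem 2

Here $\xi$ and $N$ are as in Algorithm 2. All constants, including the exponents in $\prec$, may depend on $\varepsilon_0$ but not on $c_0$. We may assume that $\nu$ is large.

Delete unreachable nodes. Every remaining $L_j^v$ is positive and satisfies $L_j^v(x)\le e^\varepsilon L_j^v(x')$. With $b=e^\varepsilon-1$, we have
$$|h_j^Q|\le b\le C,\qquad nb^2\le CN,\qquad \operatorname{tr}\Gamma^Q\le C,$$
and the same bounds hold with $P$ in place of $Q$. Any positive semidefinite matrix $\Gamma$ with $\operatorname{tr}\Gamma\le C$ and $\|\Gamma\|\le1-\xi/2$ satisfies $\det(\mathbf I-\Gamma)^{-1}\prec1$.

*Step 1: the total weight.* Fix the samples $S_1,\dots,S_N$. Prune the tree at the first nodes where $\|\Gamma^Q\|>1-\xi$. This norm equals that of the operator $N^{-1}\sum_jh_j^Q\otimes h_j^Q$ on $L^2(Q)$, and one round changes only one summand. Hence $\|\Gamma^Q\|\le1-\xi+b^2/N\le1-\xi/2$ at every leaf of the pruned tree.

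Let $\omega=N^{-1}\sum_a(g_a-\bar g)\delta_{S_a}$, where the $g_a$ are independent standard Gaussians with average $\bar g$. The expression (1) sums to one over the leaves of the pruned tree for every complex measure of total mass one. Applying this to $Q+\mathrm i\omega$ gives
$$1=\sum_vp_Q(v)\,\mathbb E\prod_j(1+\mathrm i\omega_j), \tag{11}$$
where $\omega_j=\omega h_j^Q$ and $(\omega_j)_j\sim\mathcal N(0,\Gamma^Q)$.

The function $\psi(y)=(1+\mathrm iy)e^{-\mathrm iy-y^2/2}$ satisfies $|\psi(y)|\le1$ and $|\psi(y)-1|\le C|y|^3$ on $\mathbb R$. A Gaussian integral gives
$$w_Q(v)=\mathbb E\exp\Big(\mathrm i\sum_j\omega_j+\tfrac12\sum_j\omega_j^2\Big).$$
Tilting by $\exp(\frac12\sum\omega_j^2)$ changes the covariance to $\Gamma^Q(\mathbf I-\Gamma^Q)^{-1}\preceq2\Gamma^Q/\xi$. Therefore
$$\Big|\mathbb E\prod_j(1+\mathrm i\omega_j)-w_Q(v)\Big|\le C\det(\mathbf I-\Gamma^Q)^{-1/2}\sum_j\big(\Gamma^Q_{jj}/\xi\big)^{3/2}\prec N^{-1/2}.$$
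Since $w_Q\ge0$, identity (11) bounds the total weight of the admissible leaves by $1+\xi^{-C}N^{-1/2}$. Thus every admissible $\tau$ satisfies
$$\mathsf R(\tau|S^N)\ge(1-\xi^{-C}N^{-1/2})\,p_Q(\tau)w_Q(\tau). \tag{12}$$

*Step 2: true transcripts are admissible.* From now on, let $\tau\sim p_P$ be independent of $S^N\sim P^{\otimes N}$. At time $t$, write
$$h_j^t=\frac{L_j^{v_t}}{PL_j^{v_t}}-1,\qquad V^t=\sum_jh_j^t,\qquad y_j^t=Qh_j^t.$$
We omit $t$ at the final time.

For $|\theta|\le1/(2b)$, the product $\prod_j(1+\theta h_j^t(x))$ is a martingale, and it is at least $\exp(\theta V^t(x)-\theta^2nb^2)$. The maximal inequality and $|V^t|\le nb$ give
$$\Pr\Big(\sup_t|V^t(x)|\ge u\Big)\le2e^{-u^2/(CN)}\qquad\text{for all }x\text{ and }u>0. \tag{13}$$
Given $S^N$, each $y_j^t$ is a martingale. Doob's inequality gives $\mathbb E\sup_t|y_j^t|\le2b/\sqrt N$.

We also need a form of Wielandt's inequality. Let $\rho=\tanh^2(\varepsilon/2)$, and let $\ell$ be a density with respect to $Q$ whose values are within a factor $e^\varepsilon$ of each other. Then
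$$\ell(x)\ell(x')\ge(1-\rho)\Big(\frac{\ell(x)+\ell(x')}2\Big)^2\ge(1-\rho)\big(\ell(x)+\ell(x')-1\big).$$
For $Q\phi=0$, multiply by $\frac12(\phi(x)-\phi(x'))^2$ and integrate against $Q\otimes Q$. This yields
$$(Q[\ell\phi])^2\le\rho\,Q[\ell\phi^2].$$
Apply it to $\ell=(1+h_j^t)/(1+y_j^t)$ and sum over $j$. At time $t$, we get
$$N\|\Gamma^Q\|\le\rho\Big(n+\max_aV^t(S_a)+C\sum_j|y_j^t|\Big).$$
We have $n\ge N/2$. By (13) and Markov's inequality, except with probability $\prec N^{-1/2}$ the right side is at most $(1+\xi)\nu$ for all $t$. In that case $\|\Gamma^Q\|\le1-2\xi$ along the whole path.

*Step 3: expansion of the likelihood ratio.* Let $\Sigma$ and $\Sigma'$ be the covariance matrices of $(h_1,\dots,h_n,V)/\sqrt N$ under $P$ and $Q$, respectively. Let $\Gamma$ and $\Gamma'$ be their leading $n\times n$ blocks. Moment bounds for sample means, together with (13), show that each of
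$$\sum_j|y_j|^3,\qquad \|\Sigma'-\Sigma\|_F,\qquad |\operatorname{tr}(\Gamma'-\Gamma)| \tag{14}$$
has expectation $O(N^{-1/2})$. Also, given $\tau$, the Euclidean norm $|y|$ has mean at most $C$, and changing one sample changes it by at most $C/\sqrt N$.

Let $\mathcal G$ be the event that the conclusion of Step 2 holds, that $|y|\le1/\xi$, and that the three quantities in (14) are at most $N^{-0.3}$. The Markov and bounded differences inequalities give $\Pr(\mathcal G^c)\prec N^{-0.2}$.

We have $\Gamma^Q=D\Gamma'D$, where $D=\operatorname{diag}(1/(1+y_j))$. On $\mathcal G$ we have $\max_j|y_j|\le N^{-0.1}$, and so
$$\|\Gamma^Q-\Gamma\|_F+|\operatorname{tr}(\Gamma^Q-\Gamma)|+|D\mathbf 1-(\mathbf 1-y)|\prec N^{-0.1}. \tag{15}$$
In particular, $\|\Gamma\|\le1-\xi$ on $\mathcal G$.

By (13), there is $c_1>0$ with $\mathbb E\,P[e^{c_1V^2/N}]\le2$. Call $\tau$ *typical* if $\|\Gamma\|\le1-\xi$ and $P[e^{c_1V^2/N}]\le1/\xi$. The probability that $\tau$ is not typical is at most $2\xi+\Pr(\mathcal G^c)$. For typical $\tau$, let $A=\Gamma(\mathbf I-\Gamma)^{-1}$ and
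$$F(y)=\det(\mathbf I-\Gamma)^{-1/2}\exp\Big(\mathbf 1^\top y-\tfrac12|y|^2-\tfrac12(\mathbf 1-y)^\top A(\mathbf 1-y)\Big).$$
We claim that, on $\mathcal G$ and for typical $\tau$,
$$\log\frac{p_Q(\tau)w_Q(\tau)}{p_P(\tau)}-\log F(y)\prec N^{-0.1}. \tag{16}$$
There are three terms to compare.

- By (1), $\log(p_Q/p_P)=\sum\log(1+y_j)=\mathbf 1^\top y-\frac12|y|^2+O(\sum|y_j|^3)$.
- Along the segment from $\Gamma$ to $\Gamma^Q$, the inverse of $\mathbf I-\Gamma$ differs from $\mathbf I$ by at most $C/\xi$ in Frobenius norm. By (15), the log-determinants differ by $\prec N^{-0.1}$.
- For any vector $u$, both $(\mathbf 1+u)^\top\Gamma(\mathbf 1+u)$ and $\Gamma(\mathbf 1+u)$ are obtained by applying $\Sigma$ to $(u,1)$. The same is true of $\Gamma'$ and $\Sigma'$. We have $\|\Sigma\|_F\prec1$ and $|y|\prec1$. Hence (14) and (15) show that $\mathbf 1^\top\Gamma^Q\mathbf 1$ and $\Gamma^Q\mathbf 1$ are within $\prec N^{-0.1}$ of $(\mathbf 1-y)^\top\Gamma(\mathbf 1-y)$ and $\Gamma(\mathbf 1-y)$, respectively. The identity $A=\Gamma+\Gamma(\mathbf I-\Gamma)^{-1}\Gamma$ and the resolvent identity then give the same accuracy for the quadratic term in (4).

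This proves (16).

*Step 4: averaging over the samples.* Fix a typical $\tau$, and let $\varphi_K$ denote the density of $\mathcal N(0,K)$. Then
$$F(y)=\frac{\varphi_{\mathbf I-\Gamma}(\mathbf 1-y)}{\varphi_{\mathbf I}(\mathbf 1)}.$$
If $y$ had law $\mathcal N(0,\Gamma)$, the convolution formula would give $\mathbb EF(y)=1$.

In fact $y=\sum_a\zeta_a$, where the vectors $\zeta_a=(h_j(S_a)/N)_j$ are independent and centered, with covariance $\Gamma/N$ and norm at most $C/\sqrt N$. By typicality, $\mathbf 1^\top\zeta_a=V(S_a)/N$ is sub-Gaussian with variance proxy $C\log(1/\xi)/N$.

We use Lindeberg's method, replacing the $\zeta_a$ one at a time by Gaussian vectors with the same covariance. Every sum $z$ of at most $N$ such independent vectors satisfies $\mathbb Ee^{2\mathbf 1^\top z}\prec1$. Apart from its determinant factor, $F(z)$ is $e^{\mathbf 1^\top z}$ times a function $\exp(-\frac12|Tz-u|^2)$ with $\|T\|^2\le1/\xi$. The latter function is at most one, and its first three derivatives are $\prec1$ everywhere. Thus, for $0\le\theta\le1$,
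$$\Big|\frac{\mathrm d^3}{\mathrm d\theta^3}F(z+\theta\zeta)\Big|\prec e^{\mathbf 1^\top z}\,e^{|\mathbf 1^\top\zeta|}\big(|\mathbf 1^\top\zeta|+|\zeta|\big)^3.$$
Each replacement changes the expectation by $\prec N^{-3/2}$. We conclude that
$$\mathbb E[F(y)\mid\tau]-1\prec N^{-1/2},\qquad \mathbb E[F(y)^2\mid\tau]\prec1.$$
By Cauchy–Schwarz,
$$\mathbb E\big[F(y)1_{\mathcal G^c}1\{\tau\text{ typical}\}\big]\prec N^{-0.1}.$$
Combining these estimates with (12) and (16) gives
$$\mathsf{TV}(P^{\otimes N}\mathsf R,p_P)=\mathbb E\Big[\Big(1-\frac{\mathbb E[\mathsf R(\tau|S^N)\mid\tau]}{p_P(\tau)}\Big)_+\Big]\le2\xi+\xi^{-C}N^{-0.1}.$$
Choosing $c_0$ small proves the theorem. ∎
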